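# Bayesian Reinforcement Learning and the Length of the Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory describes Bayesian reinforcement learning as a sequence of phase transitions in which regret falls while the local learning coefficient (LLC) rises. We determine how long this sequence can be. Once the data cover the environment, a Lipschitz model with $d$ parameters needs $\exp(\Omega(N/\sqrt d))$ trajectories to pass through $N$ stages, and we construct environments that attain this bound. Given enough data, the posterior can visit all $2^d$ deterministic policies of a problem with fixed horizon, each with lower regret and higher LLC than the last. Before the data cover the environment, the square-root law fails. The number of stages can then be proportional to the free energy, which is the most possible, and the regret can double at every second transition.

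## 1 Introduction

How many stages can a reinforcement learner pass through? Elliott et al. (2026) extend Watanabe's free energy formula to a generalized posterior over policies. They deduce that learning should trace out *opposing staircases*, with regret stepping down as the LLC steps up, and they observe three stages in a gridworld.

Their formula locates the transition between two given phases. It leaves open how many transitions a model supports and how closely they can follow one another. This matters if we hope to understand a large agent by studying its transitions one at a time.

We give bounds on the number of stages, together with examples that attain them:

1. In Section 3, we prove **a lower bound on the data needed for $N$ stages.** If the free energy grows like $\lambda\log n$, then $n$ trajectories produce $O(\lambda\log n)$ stages, however they are collected. Once the data cover the environment, they produce only $O(\sqrt\lambda\log n)$.
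2. In Section 4.1, we construct **opposing staircases that attain the square-root bound,** with every transition at the sample size that Elliott et al. predict.
3. In Section 4.2, we construct **an environment in which every deterministic policy is a stage.** It has $d$ parameters, $O(d^2)$ states, horizon 62 and $2^d$ stages.
4. In Section 5, we show that **the linear bound is attained before coverage,** even with importance weights at most 2. The posterior alternates between two phases at sample sizes that can be named in advance.

All of these results concern the posterior computed from sampled trajectories. Section 6 discusses consequences and earlier work, and the appendices contain the proofs.

## 2 Background

In this section, we recall the generalized posterior and define what we count. The constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless we say otherwise.

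### 2.1 The Generalized Posterior

Consider a finite, partially observable, episodic decision problem. A parameter $w\in W$ determines a distribution $q_w$ over trajectories, and $W$ carries a prior probability measure $\phi$. Let $g(\tau)=V^*(s_0)-r(\tau)$ be the optimal value of the initial state minus the return of $\tau$.

Like Elliott et al., we assume that the model contains an optimal policy and that $g\ge0$ on reachable trajectories. The second condition holds when transitions are deterministic. The regret is $G(w)=\sum_\tau q_w(\tau)g(\tau)$.

Trajectory $\tau_i$ is drawn from a behavior policy $w_i$, which we allow to depend on earlier data. Define

$$G_n(w)=\frac1n\sum_{i=1}^n\frac{q_w(\tau_i)}{q_{w_i}(\tau_i)}g(\tau_i),\qquad \mu_n\propto e^{-nG_n}\phi,\qquad F_n(U)=-\log\int_Ue^{-nG_n}d\phi .$$

We absorb the inverse temperature into the rewards. Replacing $nG_n$ by $tG$ gives the *annealed* posterior $\rho_t$ and free energy $\bar F_t(U)$. We omit $U$ when $U=W$.

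The behavior has *coverage* $\kappa\in(0,1]$ if $q_{w_i}(\tau)\ge\kappa$ for every $i$ and every reachable $\tau$ with $g(\tau)>0$. The convergent behavior sequences in the proofs of Elliott et al. have positive coverage.

### 2.2 Stages and Opposing Staircases

The LLC of a local minimum $v$ of an analytic regret is the number $\lambda$ for which

$$\bar F_t(U)=tG(v)+\lambda\log t+O(\log\log t)$$

on small neighborhoods $U$ of $v$, with a model-dependent constant. Take minima with regrets $G_k>G_{k+1}$ and LLCs $\lambda_k<\lambda_{k+1}$. Elliott et al. (2026, §5.3) predict a transition between them at the large solution $n_k^*$ of

$$\frac{n_k^*}{\log n_k^*}=\frac{\lambda_{k+1}-\lambda_k}{G_k-G_{k+1}}.\tag{1}$$

We use a permissive notion of stage for our bounds and a demanding one for the examples of Section 4.

**Definition (stage count).** Let $\mathcal N[a,b]$ be the largest $N$ for which there are integers $a\le n_1<\dots<n_N\le b$ and measurable sets $U_k$ with $\mu_{n_k}(U_k)\ge3/4$ and $U_k\cap U_{k+1}=\emptyset$. The sets and sample sizes may depend on the data.

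**Definition (opposing staircase).** Let $v_1,\dots,v_N$ be strict local minima with disjoint neighborhoods $U_k$, regrets $G_1>\dots>G_N=0$ and LLCs $\lambda_1<\dots<\lambda_N$. Let $n_0^*<\dots<n_N^*$ satisfy (1) for $1\le k<N$. These form an *opposing staircase with resolution $\omega$* if:

- each window $[e^\omega n^*_{k-1},e^{-\omega}n_k^*]$ contains an integer;
- with probability at least $0.99$, we have $\mu_n(U_k)\ge0.99$ simultaneously for all $k$ and all $n$ in the $k$th window.

## 3 The Cost of a Stage

In this section, we bound the stage count by the free energy. The model need not be analytic.

**Theorem 1.**

1. *For any behavior, $\mathcal N[0,n]\le1+F_n/\log3$ and $\mathbb EF_n\le\bar F_n$.*
2. *Suppose the behavior has coverage $\kappa$. Let $\Lambda\ge1$ and $n_0\ge C(\Lambda/\kappa)^8$, and suppose $\bar F_n\le\Lambda\log n$ for $n\ge n_0$. With probability at least $1-1/n_0$, for all $n_0\le a\le b$,*

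$$\mathcal N[a,b]\le1+\log_2(b/a)+\sqrt{8\bar F_b\log(b/a)}\le5\sqrt\Lambda\,\log b .$$

The proof is in Appendix A.

For an analytic model with learning coefficient $\lambda$, any $\Lambda>\max(\lambda,1)$ works for large $n_0$. There is also an explicit choice. Suppose $W=[0,1]^d$, the prior is uniform, and $G$ has Lipschitz constant $\mathrm{Lip}\ge1$ in the supremum norm. Integrating over a cube of side $1/(n\,\mathrm{Lip})$ at an optimum gives

$$\bar F_n\le1+d\log(n\,\mathrm{Lip}).\tag{2}$$

Thus $\Lambda=3d$ works once $n_0\ge\mathrm{Lip}$, and $N$ stages after $n_0$ require $n\ge\exp(cN/\sqrt d)$.

## 4 Long Opposing Staircases

In this section, we state two constructions that use the same kind of environment.

There are $d$ observations and two actions. A parameter $p\in[0,1]^d$ lists the probability of action 1 at each observation. The prior is uniform, and the behavior policy is $p=(\frac12,\dots,\frac12)$.

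A *test* is a list of observations together with a non-negative cost on the list of replies. A *test environment* draws one of $L$ tests uniformly, shows its observations in order, and ends with reward $-L$ times the cost. The hidden state records the test and what it needs to know about earlier replies. Transitions are deterministic.

In our examples one deterministic policy has zero cost on every test, so $g\ge0$ and

$$G(p)=\sum_{\text{tests}}\mathbb E_p[\text{cost}].$$

If the horizon is $H$, the coverage is $2^{-H}/L$. Any monomial in the variables $p_j$ and $1-p_j$ is the expected cost of a test whose length is its degree.

### 4.1 The Fastest Staircases

**Theorem 2.** *Let $N=2^m$ with $1\le m\le d/4$. There is a test environment with at most $d$ parameters and an opposing staircase of $N$ deterministic policies, with resolution $d^{-1/2}$, such that $d/16\le\lambda_N\le d$ and*

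$$\log n_N^*\le C\left(\frac N{\sqrt d}+\log d\right).$$

*The hypotheses of Theorem 1(2) hold with $\Lambda=2d$ and $n_0=n_0^*$. Each minimum satisfies the relative finite variance condition.*

The last condition is the other hypothesis of Elliott et al. For our behavior policy it asks that $\sum_\tau g(\tau)^2(q_w(\tau)-q_v(\tau))^2$ be bounded by a multiple of $G(w)-G(v)$ near the minimum $v$.

Theorems 1 and 2 match for $\sqrt d\log d\le N\le2^{d/4}$. In this range, the least amount of data that supports $N$ stages after coverage is $\exp(\Theta(N/\sqrt d))$.

### 4.2 The Longest Staircases

The horizon in Theorem 2 grows with $N$. The next result shows that a fixed horizon already allows every deterministic policy to occur.

**Theorem 3.** *For every $d\ge1$ and $0<\varepsilon\le\exp(-C^d)$ there is a test environment with $d$ parameters, $O(d^2)$ states and horizon $62$ in which all $N=2^d$ deterministic policies form an opposing staircase. Its resolution is $(\log\frac1\varepsilon)^{-1/2}$, and $n_N^*\le\varepsilon^{-2}$.*

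The construction links the parameters in a chain, so that the exact value of the LLC encodes the entire policy. Appendix B proves Theorems 2 and 3.

The doubly exponential sample size is necessary. By Theorem 1(1) and (2), a staircase of length $2^d$ requires $\log(n\,\mathrm{Lip})=\Omega(2^d/d)$ for large $d$.

Allowing stochastic policies as stages could change only the base of the exponential. At horizon $H\ge2$, the regret is a polynomial of degree at most $H$. On a face of dimension $i$, its complex critical locus has at most $(H-1)^i$ irreducible components by Bézout's inequality, and $G$ is constant on each. Local minima therefore take at most $\sum_i\binom di2^{d-i}(H-1)^i=(H+1)^d$ values.

## 5 Staircases Before Coverage

Coverage can be exponentially small in the horizon, so one would like to replace it by a bound on the importance weights. In this section, we show that this is impossible.

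**Theorem 4.** *For every sufficiently large $m$ there is a finite one-step decision problem with two actions, uniform behavior and $0\le g\le C$, together with a model and prior, having the following properties. There are disjoint sets $U_1,U_2$ and deterministic sample sizes $n_1<\dots<n_{2m}\le2n_1=O(m^3)$ such that:*

1. *every policy in $U_1$ has at least twice the regret of every policy in $U_2$;*
2. *$\bar F_{n_{2m}}\le Cm$;*
3. *for each $k$, with probability at least $0.99$, the posterior $\mu_{n_k}$ puts mass at least $0.99$ on $U_1$ if $k$ is odd, and on $U_2$ if $k$ is even.*

The proof is in Appendix C. Each of the $m$ pairs $(n_{2i-1},n_{2i})$ succeeds with probability at least $0.98$, so $\mathbb E\,\mathcal N[n_1,n_{2m}]\ge1.96m$. This attains Theorem 1(1) up to a constant within one doubling of the data. The square-root bound would allow only $O(\sqrt m)$ stages there.

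The mechanism is that error counts are integers. In a large family of policies, the smallest count is almost deterministic and rises in unit steps. Two families of different sizes take these steps at different times, so they keep exchanging the lead.

The example is consistent with the theorem of Elliott et al., which fixes the model and lets $n\to\infty$. It shows that their description by a single critical sample size does not extend to all $n$.

## 6 Discussion

In this section, we draw two consequences, review earlier work, and list what remains open.

### 6.1 Consequences for Interpretability and Alignment

One might hope that each skill of an agent arrives in its own transition. Suppose there are $s$ skills, each contributing a constant to $\Lambda$. After coverage, separating them into $s$ stages takes $\exp(\Omega(\sqrt s))$ trajectories. With polynomially many trajectories, there are only $O(\sqrt s\log s)$ stages to share among them.

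Opposing staircases also give no assurance that a discarded behavior stays discarded. In the environment of Theorem 2, the action at one fixed observation flips at every transition, although the regret always falls and the LLC always rises.

### 6.2 Long Paths in Learning and Optimization

Phase transitions driven by the learning coefficient go back to Watanabe (2009, §7.6) and were studied in a toy model by Chen et al. (2023). Wang and Yang (2026) give non-asymptotic PAC-Bayes bounds for singular Gibbs posteriors. We know of no earlier matching bounds on the number of transitions.

The arguments for Theorem 1 have clear antecedents. Part (1) is a halving argument in the style of Littlestone and Warmuth (1994). The annealed step of part (2) is the convexity argument behind the short cooling schedules of Štefankovič, Vempala and Vigoda (2009). Our additions are the transfer to the sampled posterior and the three constructions.

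Theorem 3 is a Bayesian counterpart of the cube of Klee and Minty (1972) and the exponentially long Lasso paths of Mairal and Yu (2012). Here the penalty that orders the path is an exponent of a singularity, which must take $2^d$ values on one polynomial of bounded degree. We compute it by the standard monomial method (Varchenko, 1976). Li et al. (2021) and Anagnostides et al. (2026) prove exponential lower bounds for policy gradient and for learning in potential games. Those results concern optimization dynamics.

Theorem 4 uses a discrete version of Derrida's (1981) random energy model, together with the oscillation of integer-valued extremes (Anderson, 1970). Loog, Viering and Mey (2019) exhibit non-monotone learning curves for empirical risk minimization.

### 6.3 Open Questions

Our long staircases have very small regrets, and this is forced. On the event in the proof of Theorem 1(2), a stage on which $G\ge\varepsilon$ has $\rho_n$-mass at least $5/8$, so $5\varepsilon n/8\le\Lambda\log n$. There are therefore only $O(\sqrt\Lambda\log(2+\Lambda/\varepsilon))$ such stages after $n_0$.

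We use $g\ge0$ throughout, and do not know the sharp bounds for general stochastic environments. We also make no claim about SGD. It would be useful to know whether the plateaus of practical training runs obey a square-root law.

## 7 Conclusion

A Bayesian reinforcement learner can pass through every deterministic policy in its model, but the data limit how quickly it does so. With free energy of order $\lambda\log n$, it has $O(\sqrt\lambda\log n)$ stages after coverage, and transitions governed by the LLC attain this rate. Before coverage, the stage count can be as large as the free energy itself, and the regret need not fall.

## Appendix A: Bounds on the Stage Count

In this appendix, we compare the sampled and annealed posteriors and then prove Theorem 1.

Write $\bar G_t=\int G\,d\rho_t=\partial_t\bar F_t$. Each function $t\mapsto\bar F_t(U)$ is non-decreasing, concave and non-negative. In particular, $\bar G_t$ is non-increasing and $t\bar G_t\le\bar F_t$.

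### A.1 Comparison with the Annealed Posterior

**Lemma 5.** *Suppose the behavior has coverage $\kappa$ and $n_0\ge C\kappa^{-8}$. With probability at least $1-1/n_0$, for all $n\ge n_0$ and all $U$ of positive prior mass,*

$$|F_n(U)-\bar F_n(U)|\le n^{-1/4}\bar F_n(U),\qquad \mathrm{TV}(\mu_n,\rho_n)^2\le n^{-1/4}\bar F_n .$$

*Proof.* We have $nG_n(w)=\sum_\tau S_n(\tau)q_w(\tau)g(\tau)$, where $S_n(\tau)=\sum_{i\le n}\mathbf 1[\tau_i=\tau]/q_{w_i}(\tau)$. At most $1/\kappa$ reachable trajectories have $g>0$. For each of them, $S_n(\tau)-n$ is a martingale with increments in an interval of length $1/\kappa$.

Put $\eta=n^{-1/4}$. By the Azuma–Hoeffding inequality, the probability that $|S_n(\tau)-n|>\eta n$ for some such $\tau$ and some $n\ge n_0$ is at most

$$\sum_{n\ge n_0}\frac2\kappa e^{-2\kappa^2\sqrt n}\le\sum_{n\ge n_0}2n^{1/8}e^{-2n^{1/4}}\le\frac1{n_0}.$$

Otherwise $|G_n-G|\le\eta G$ on all of $W$, because $g\ge0$. Concavity then gives

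$$(1-\eta)\bar F_n(U)\le\bar F_{(1-\eta)n}(U)\le F_n(U)\le\bar F_{(1+\eta)n}(U)\le(1+\eta)\bar F_n(U).$$

Finally,

$$\mathrm{KL}(\rho_n\|\mu_n)=n\int(G_n-G)\,d\rho_n+\bar F_n-F_n\le2\eta\bar F_n,$$

and Pinsker's inequality gives the second claim. ∎

### A.2 Proof of Theorem 1

Take $n_k$ and $U_k$ as in the definition of the stage count.

*Part (1).* Let $Z_n(U)=e^{-F_n(U)}$. This is non-increasing in $n$, since $g\ge0$. Hence

$$\tfrac34Z_{n_{k+1}}(W)\le Z_{n_{k+1}}(U_{k+1})\le Z_{n_k}(U_{k+1})\le\tfrac14Z_{n_k}(W).$$

Each transition therefore adds at least $\log3$ to the free energy, which starts at zero.

Conditioning on the past shows that $\mathbb EG_n\le G$. Jensen's inequality gives $F_n\le\bar F_n+n\int(G_n-G)\,d\rho_n$, so $\mathbb EF_n\le\bar F_n$.

*Part (2).* Work on the event of Lemma 5. For $C$ large, $\Lambda n^{-1/4}\log n\le1/64$ whenever $n\ge n_0$, so $\mathrm{TV}(\mu_n,\rho_n)\le1/8$.

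The posteriors $\mu_{n_k}$ and $\mu_{n_{k+1}}$ are at total variation distance at least $1/2$. Their annealed versions are thus at distance at least $1/4$. Applying Pinsker's inequality in both directions,

$$\tfrac14\le\mathrm{KL}(\rho_{n_k}\|\rho_{n_{k+1}})+\mathrm{KL}(\rho_{n_{k+1}}\|\rho_{n_k})=(n_{k+1}-n_k)(\bar G_{n_k}-\bar G_{n_{k+1}}).$$

At most $\log_2(b/a)$ indices have $n_{k+1}>2n_k$. For every other index, $n_{k+1}-n_k\le2n_k\log(n_{k+1}/n_k)$, and so

$$1\le\sqrt{8\log(n_{k+1}/n_k)}\;\sqrt{n_k(\bar G_{n_k}-\bar G_{n_{k+1}})}.$$

The logarithms sum to at most $\log(b/a)$. Also,

$$\sum_kn_k(\bar G_{n_k}-\bar G_{n_{k+1}})\le\int_0^b(-t\,\partial_t\bar G_t)\,dt=\bar F_b-b\bar G_b\le\bar F_b.$$

The Cauchy–Schwarz inequality gives the first bound. The second follows from $\bar F_b\le\Lambda\log b$ and $\log b\ge2$. ∎

## Appendix B: Construction of the Staircases

In this appendix, we prove Theorems 2 and 3. In each case we establish the free energy formula with a uniform error and then apply the following lemma. Write $\psi(n)=n/\log n$.

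**Lemma 6.** *Let $U_1,\dots,U_N$ partition $W$ up to a null set. Suppose $\lambda_{l+1}-\lambda_l\ge\delta>0$ for all $l$, and that $e^2\le n_0^*<\dots<n^*_N$ satisfy (1) at the interior indices. Let $0<\omega\le1$ and let $n$ lie in the $k$th window. If $|F_n(U_l)-nG_l-\lambda_l\log n|\le E$ for every $l$, then*

$$1-\mu_n(U_k)\le\frac{2e^{2E}}{n^{\delta\omega/3}-1}.$$

*Proof.* Put $f_l=nG_l+\lambda_l\log n$. By (1),

$$f_{l+1}-f_l=(\lambda_{l+1}-\lambda_l)\left(1-\frac{\psi(n)}{\psi(n_l^*)}\right)\log n .$$

For $n\ge e^2$, the derivative of $\log\psi$ with respect to $\log n$ lies in $[\frac12,1]$. The ratio $\psi(n)/\psi(n_l^*)$ is therefore at most $e^{-\omega/2}\le1-\omega/3$ for $l\ge k$, and at least $1+\omega/3$ for $l<k$. Thus $f_l-f_k\ge|l-k|(\delta\omega/3)\log n$. Summing two geometric series proves the claim. ∎

### B.1 Proof of Theorem 2

**Parameters.** Let $\delta$ be the power of two, possibly less than one, with $d/8<N\delta\le d/4$. Take $m$ *selector* parameters $x_0,\dots,x_{m-1}$. To each selector $j$ we attach *carrier* parameters $y_i$, each with an integer exponent $\alpha_i$:

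- if $2^{j+1}\delta\ge1$, attach $2^{j+1}\delta$ carriers with exponent $1$;
- otherwise, attach one carrier with exponent $1/(2^{j+1}\delta)$.

In both cases the carriers of $j$ satisfy $\sum_i1/(2\alpha_i)=2^j\delta$. There are at most $2m+2N\delta\le d$ parameters. Write $j(i)$ for the selector of carrier $i$.

**Costs.** For a large absolute constant $C_1$, set

$$\ell=C_1\Big(\frac N{\sqrt d}+\log d\Big),\qquad n_k^*=\exp\Big(\ell+\frac{4k}{\sqrt d}\Big),\qquad G_N=0,\qquad G_k-G_{k+1}=\frac\delta{\psi(n_k^*)}.$$

Then $\log n_N^*\le2\ell$ and $G_1\le d\ell e^{-\ell}$.

One *readout* test shows each selector once. On replies $b_0,\dots,b_{m-1}$ it charges $G_k$, where $k=1+\sum_j2^jb_j$. Call its expected cost $S(x)$.

Let $c_\alpha=\Gamma(1+1/\alpha)^\alpha$. Log-convexity of $\Gamma$ gives $c_\alpha\in[\frac12,1]$ for $\alpha\ge1$, and this choice makes

$$\int_0^\infty e^{-tc_\alpha y^\alpha}dy=t^{-1/\alpha}.\tag{3}$$

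Add monomial tests so that

$$G=S(x)+\sum_jx_j(1-x_j)+\sum_i\Big(x_{j(i)}c_{\alpha_i}y_i^{\alpha_i}+(1-x_{j(i)})c_{2\alpha_i}y_i^{2\alpha_i}\Big).$$

There are at most $2d+1$ tests, each of length at most $m+3+8N/d$. Hence $\log(1/\kappa)=O(\ell/C_1)$.

**The minima.** Let $v_k$ be the vertex $x=b$, $y=0$, where $b$ encodes $k$. Put $\xi_j=|x_j-b_j|$ and $U_k=\{\xi_j<\frac12\text{ for all }j\}$.

On $U_k$, the $i$th carrier term is $(1-\xi_{j(i)})A_i+\xi_{j(i)}B_i$. Here $A_i$ is the multiple of a power of $y_i$ selected by $b_{j(i)}$, and $B_i$ is the other one. Also $|S-G_k|\le G_1\sum_j\xi_j$. It follows that

$$\tfrac14\Big(\sum_j\xi_j+\sum_iA_i\Big)\le G-G_k\le(d+2)\Big(\sum_j\xi_j+\sum_iA_i\Big).\tag{4}$$

So $v_k$ is a strict local minimum. If $A_i$ has degree $\beta_i$, its LLC is

$$\lambda_k=m+\sum_i1/\beta_i=\lambda_1+(k-1)\delta .$$

This proves (1) and $d/16\le\lambda_N\le d$.

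For relative finite variance, consider first a costly trajectory of a monomial test. It has probability zero at $v_k$, and by (4) its probability is bounded by a multiple of $G-G_k$. A trajectory of the readout test changes its probability by at most $\sum_j\xi_j$. These two bounds give the condition.

**The annealed free energy.** Let $t\ge e^\ell$ and $\eta=de^{-\ell/4}$. Each of $G_1$, $2d/t$ and $dt^{-1/4}$ is at most $\eta$. We estimate $\int_{U_k}e^{-t(G-G_k)}$ from both sides.

For the upper bound, discard the $B_i$. By (3), carrier $i$ contributes at most

$$\big(t(1-\xi_{j(i)})\big)^{-1/\beta_i}\le t^{-1/\beta_i}e^{2\xi_{j(i)}}.$$

Each selector then contributes at most

$$\int_0^{1/2}e^{-t\xi(1-\xi-2\eta)}d\xi\le\frac1{t(1-3\eta)}+\frac4te^{-\sqrt t/4}=\frac{1+O(\eta)}t,$$

where we split the integral at $\xi=t^{-1/2}$.

For the lower bound, restrict to $A_i\le t^{-1/2}$. There $y_i<1$ and $B_i\le2t^{-1/4}$. Under the normalized integrand of (3), the variable $tA_i$ has mean $1/\beta_i\le1$. By Markov's inequality, carrier $i$ contributes at least $(1-t^{-1/2})t^{-1/\beta_i}$. Each selector contributes at least

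$$\int_0^{1/2}e^{-t\xi(1+3\eta)}d\xi=\frac{1-O(\eta)}t.$$

Multiplying at most $d$ factors gives

$$\bar F_t(U_k)=tG_k+\lambda_k\log t+O(d^2e^{-\ell/4}).\tag{5}$$

For $C_1$ large, the error is at most $\frac12$. Taking $k=N$ gives $\bar F_t\le2d\log t$. We also have $e^\ell\ge C(2d/\kappa)^8$, so the hypotheses of Theorem 1(2) hold.

**The sampled posterior.** For $n_0^*\le n\le n_N^*$, equation (5) gives

$$\bar F_n(U_k)\le d\ell\big(e^{4N/\sqrt d}+2\big)+1\le e^{\ell/8}.$$

On the event of Lemma 5, Lemma 6 therefore applies with $E=1$ and $\omega=d^{-1/2}$. Since $(\delta\omega/3)\log n\ge C_1/24$, its bound is below $0.01$ for large $C_1$. Each window has logarithmic length $2/\sqrt d$ and lies above $d^{C_1}$, so it contains an integer. ∎

### B.2 Proof of Theorem 3

**Weights.** Define $\nu_{d+1}=0$ and $4\nu_j+\nu_{j+1}=1$ for $1\le j\le d$. By downward induction, $\nu_j\in[\frac3{16},\frac14]$, and $\nu_j$ is an odd integer divided by $4^{d+1-j}$. For $v\in\{0,1\}^d$, put

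$$r_j=\frac{1+v_j}2,\qquad\lambda(v)=\sum_j\nu_jr_j,\qquad D(v)=\lambda(\mathbf 1)-\lambda(v)=\frac12\sum_j\nu_j(1-v_j)\le\frac d8 .$$

Distinct subsets of the $\nu_j$ have distinct sums. Indeed, the first weight on which they differ has a larger denominator than any combination of the later weights. The $2^d$ values $\lambda(v)$ are therefore separated by at least $\delta=4^{-d}/2$.

**The environment.** Put $u_0=1$, $u_j=p_j(1-p_j)$ and $P_j=u_j^4u_{j-1}$. Let $h(p)$ be the probability that most of 31 independent Bernoulli$(p)$ variables are zero. Define

$$G(p)=\sum_{j=1}^d\Big(p_j^{16}P_j+P_j^2+u_j^{16}\Big)+\varepsilon\Big(\frac12\sum_{j=1}^d\nu_jh(p_j)\Big)^2 .$$

The first sum consists of $3d$ monomial tests of length at most 32. The square consists of $d^2$ tests of length 62. Test $(i,j)$ shows observation $i$ 31 times and then observation $j$ 31 times. It charges $\varepsilon\nu_i\nu_j/4$ if both blocks of replies have majority zero.

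Each test needs $O(1)$ states. At a vertex, $G(v)=\varepsilon D(v)^2$, so the policy $\mathbf 1$ has zero cost.

**Local form.** Put $\xi_j=|p_j-v_j|$, $\xi_0=1$ and $z_j=\xi_j^4\xi_{j-1}$. Let $U_v$ be the set on which $\xi_j<\frac12$ for $1\le j\le d$. There $\xi_j/2\le u_j\le\xi_j$, so $P_j\asymp z_j$.

If $v_j=1$, then $p_j^{16}P_j\asymp z_j$. If $v_j=0$, then $p_j^{16}P_j\le\xi_j^{16}$. Moreover $|h(p_j)-(1-v_j)|\le2^{31}\xi_j^{16}$, so the last term of $G$ differs from $G(v)$ by $O(\varepsilon d\sum_j\xi_j^{16})$. Since $\varepsilon d$ is small,

$$G-G(v)\asymp K_v:=\sum_{j=1}^d\big(z_j^{1/r_j}+\xi_j^{16}\big)\quad\text{on }U_v.$$

In particular, every vertex is a strict local minimum.

**The learning coefficients.** The recursion for $\nu$ gives $\prod_jz_j^{\nu_j}=\prod_j\xi_j$. The map $\log\xi\mapsto\log z$ is linear with determinant $4^d$, so $d\xi=4^{-d}\prod_jz_j^{\nu_j-1}dz$. Discarding the terms $\xi_j^{16}$ and integrating over the positive orthant,

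$$\int_{U_v}e^{-tK_v}\le4^{-d}\prod_jr_j\Gamma(\nu_jr_j)\,t^{-\nu_jr_j}\le e^{O(d)}t^{-\lambda(v)}.$$

For the reverse bound, define $s_0=0$ and $4s_j+s_{j-1}=r_j$. By induction, $s_j\in[\frac1{16},\frac14]$ for $j\ge1$. Also

$$\sum_js_j=\sum_j\nu_j(4s_j+s_{j-1})=\lambda(v).$$

For $t\ge1$ we have $tK_v\le2d$ on the box $\xi_j<t^{-s_j}/2$, whose volume is $2^{-d}t^{-\lambda(v)}$. Together these estimates give

$$\bar F_t(U_v)=t\varepsilon D(v)^2+\lambda(v)\log t+O(d)\qquad(t\ge1).\tag{6}$$

Thus $\lambda(v)$ is the LLC at $v$.

**The transitions.** Order the vertices so that $D_1>\dots>D_N=0$. Then the regrets strictly decrease and the LLCs strictly increase. Equation (1) becomes

$$\psi(n_k^*)=\frac1{\varepsilon(D_k+D_{k+1})}.$$

Consecutive right-hand sides have ratio at least $1+8\delta/d$. Hence $\log(n_k^*/n_{k-1}^*)\ge4\cdot8^{-d}$.

Set $n_0^*=n_1^*/2$, $n_N^*=2n_{N-1}^*$ and $\omega=(\log\frac1\varepsilon)^{-1/2}$. For $C$ large, $\omega\le8^{-d}$ and $\varepsilon^{-1/2}\le n_0^*<n_N^*\le\varepsilon^{-2}$. Every window therefore contains an integer.

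For $n_0^*\le n\le n_N^*$ we have $\varepsilon\psi(n)\le4^{d+1}$. By (6),

$$\bar F_n(U_v)=O(4^dd^2\log n)\le n^{1/4}.$$

The coverage is $2^{-62}/(d^2+3d)$, so Lemma 5 applies from $n_0^*$ onward. On its event, Lemma 6 applies with $E=O(d)$. Finally,

$$(\delta\omega/3)\log n\ge\tfrac1{12}4^{-d}\sqrt{\log(1/\varepsilon)}\ge\tfrac1{12}\big(\sqrt C/4\big)^d.$$

For $C$ large, the bound in Lemma 6 is below $0.01$ for every $d$. ∎

## Appendix C: Construction of the Alternating Phases

In this appendix, we prove Theorem 4. We first fix a large absolute integer $R$ and then let $m$ be large. Put

$$M=6\log R,\qquad p=m^{-2},\qquad T=2R^2m,\qquad\pi_k(\theta)=e^{-\theta}\theta^k/k!.$$

All sample sizes will lie in $[2T/p,4T/p]$.

### C.1 Environment and Model

Take disjoint index sets $I_1,I_2,J$ with $|I_1|=\lceil R/\pi_m(T)\rceil$ and $|I_2|=R|I_1|$. We choose the size of $J$ below.

The initial state is an observed vector $x$ of independent Bernoulli variables, with mean $p$ on $I_1\cup I_2$ and mean $3p$ on $J$. Action 1 costs $M$ and action 0 costs nothing.

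Define $\gamma$ by $e^{-M\gamma}=1-3p(1-e^{-M})$. Then $M\gamma\le6p$, so $\gamma\le p$. The two phases are as follows.

| Phase | Policies | Probability of action 1 | Unnormalized prior weight | Regret |
|---|---|---|---|---|
| $U_1$ | $(i,j)\in I_1\times J$ | $(x_i+x_j)/2$ | $R^2/\lvert J\rvert$ | $2Mp$ |
| $U_2$ | $i\in I_2$ | $(x_i+\gamma)/2$ | $1$ | at most $Mp$ |

Add the optimal policy and the uniform behavior policy to the model. Give them positive prior mass, at most $p$ in total, and so small that their posterior mass stays below $0.001$ for every data set of size at most $4T/p$.

Property 1 is immediate. Jensen's inequality gives $\bar F_n\le n\int G\,d\phi\le3Mpn\le12MT$, which is property 2.

### C.2 The Posterior Odds

Let $n'$ be the number of episodes in which the behavior takes action 1, and let $X_i$ be the sum of $x_i$ over those episodes. Given $n'$, the $X_i$ are independent binomial variables.

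The loss $nG_n$ equals $M(X_i+X_j)$ on $U_1$ and $M(X_i+\gamma n')$ on $U_2$. Writing $Y_s=\sum_{i\in I_s}e^{-MX_i}$, we obtain

$$\frac{\mu_n(U_1)}{\mu_n(U_2)}=R^2\,\frac{Y_1}{Y_2}\cdot\frac{|J|^{-1}\sum_{j\in J}e^{-MX_j}}{e^{-M\gamma n'}}.\tag{7}$$

By the choice of $\gamma$, the last factor has conditional mean one. By the law of large numbers, we can choose $J$ so that, for each $n'\le4T/p$, this factor lies in $[\frac12,2]$ with probability at least $0.999$.

### C.3 The Sample Sizes

Put $h_k(\theta)=|I_2|\pi_k(\theta)$, so that $h_m(T)\in[R^2,2R^2]$. For $m\le k<2m$ and $T\le\theta\le2T$,

$$\partial_\theta\log h_k\in[-1,-\tfrac12],\qquad h_{k+1}/h_k=\theta/(k+1)\in[R^2,4R^2].$$

Start at $\theta=T$ and $k=m$. Increase $\theta$ until $h_k=R^{3/2}$ and record it. Increase it further until $h_k=R^{1/2}$ and record it again. Now $h_{k+1}\in[R^{5/2},4R^{5/2}]$, so we can repeat with $k+1$.

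Each move has length between $\frac12\log R$ and $2\log(4R)$. The first $2m$ moves have total length at most $4m\log(4R)\le T$. They therefore give values $T<\theta_1<\dots<\theta_{2m}\le2T$. Set $n_l=\lfloor2\theta_l/p\rfloor$.

### C.4 The Alternation

Fix a recorded value $\theta$, with its level $k$ and its sample size. Since $\mathrm{Var}(n'p)=O(R^2/m)$, we have $|n'p-\theta|\le m^{-1/4}$ with probability $1-o(1)$. Condition on such an $n'$, and let $b_l$ be the probability that a Binomial$(n',p)$ variable equals $l$. Then

$$b_k=\pi_k(n'p)\exp\big(O(k^2/n'+n'p^2+kp)\big)=(1+o(1))\pi_k(\theta).$$

The ratio

$$\frac{b_{l+1}}{b_l}=\frac{(n'-l)p}{(l+1)(1-p)}$$

is at least $R^2/2$ for $l\le k$, and at most $5R^2$ for $l\ge k$. Recall also that $e^{-M}=R^{-6}$. The implicit constants below do not depend on $R$.

*Odd times, where $h_k=R^{3/2}$.* With probability at least $1-e^{-\sqrt R/2}$, some $i\in I_1$ has $X_i=k$, and then $Y_1\ge e^{-Mk}$.

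The expected number of $i\in I_2$ with $X_i<k$ is $O(R^{-1/2})$. The indices with $X_i\ge k$ contribute $O(R^{3/2})e^{-Mk}$ to $Y_2$ in expectation. By Markov's inequality, $Y_2\le R^{7/4}e^{-Mk}$ with probability $1-O(R^{-1/4})$. On these events and the event of Section C.2, the odds (7) are at least $R^{1/4}/2$.

*Even times, where $h_k=R^{1/2}$.* With probability at least $1-e^{-\sqrt R/2}$, some $i\in I_2$ has $X_i=k$, and then $Y_2\ge e^{-Mk}$.

The expected number of $i\in I_1$ with $X_i\le k$ is $O(R^{-1/2})$. The indices with $X_i>k$ contribute $O(R^{-9/2})e^{-Mk}$ to $Y_1$ in expectation. Hence $Y_1\le R^{-4}e^{-Mk}$ with probability $1-O(R^{-1/2})$. On these events and the event of Section C.2, the odds are at most $2R^{-2}$.

Taking $R$ and then $m$ large proves property 3. ∎

**Remark.** The model above is finite. To obtain an analytic one, let $W$ be the simplex of mixtures of its policies, and approximate the prior weakly by positive analytic densities. Only finitely many data sets are involved, and each has a continuous loss. The conclusions therefore persist for small neighborhoods of $U_1$ and $U_2$, with arbitrarily small changes to the constants.
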